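# Multiplicative Logit Adjustment Is Nearly Minimax Optimal under Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on long-tailed data are often corrected by dividing each logit by a power of its class size. Hasegawa and Sato explained this multiplicative logit adjustment (MLA) through neural collapse, using a bound of order $n^{-1/2}$ on the spread of test features. Could a different correction achieve a much smaller error? We answer this question in two steps. First, we determine the worst-case feature spread up to absolute constants; its order is $\log n/n$. Second, we determine the minimax balanced error over all post-hoc rules, for any number of classes and any class sizes. MLA with exponent $1/2$ attains it up to logarithms of the imbalance factor, and a thresholded variant attains it up to an absolute constant. Every other exponent, and every additive adjustment, can lose a power of the imbalance factor.

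## 1 Introduction

In long-tailed recognition (LTR), a model is trained on $K$ classes of very different sizes $n_k$ and is evaluated with equal weight on each class. Post-hoc logit adjustment addresses this mismatch without retraining. Additive logit adjustment (ALA) shifts the logits (Menon et al., 2021), whereas multiplicative logit adjustment (MLA) rescales them (Kim & Kim, 2020).

Hasegawa & Sato (2025) justified MLA through neural collapse (NC). They bounded the probability that a test feature leaves a cone of angle $\theta$ around its class mean by $\tilde O(r/(\theta\sqrt{n_k}))$, where $r$ is the rank of the last feature layer. From this they derived pairwise decision boundaries and argued that MLA approximates them. Their analysis has no lower bound and does not control the $K$-class error of MLA. Moreover, NC forces $r\ge K-1$, so the bound is informative only when $n_k\gtrsim K^2$. This leaves the following question.

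> What is the smallest balanced error that a post-hoc rule can guarantee under NC, and does MLA attain it?

**Contribution.** We answer this question under a distribution-free Rademacher bound, which is the condition that Hasegawa and Sato verify for ReLU networks.

- We replace their angular bound by essentially its square, and prove that the new bound is tight, including its logarithm (Section 4.2).
- We bound the $K$-class balanced error of MLA in terms of the harmonic mean of the class sizes. The bound has no explicit factor of $K$ or $r$ and allows incomplete collapse (Section 4.3).
- We determine the minimax balanced error up to absolute constants and show that MLA nearly attains it (Section 4.3).
- We prove that ALA can be worse than MLA by the imbalance factor $\rho$, and that an exponent $\gamma\ne1/2$ can be worse by $\rho^{|2\gamma-1|}$ (Section 4.4).

## 2 Related Work

**Long-Tailed Recognition.** Cao et al. (2019) and Cortes et al. (2025) chose class-dependent margins by optimizing upper bounds with square-root rates. Aghbalou et al. (2023) obtained fast rates for the binary balanced risk. Mor & Carmon (2025) compared additive adjustment with multiplicative changes to the training loss in a Gaussian mixture model. We compare post-hoc rules without a parametric data model.

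**Neural Collapse.** Papyan et al. (2020) observed that training features concentrate at their class means and that the means align with a simplex equiangular tight frame (ETF). Galanti et al. (2022) showed that this concentration extends to test samples. Our setting, the angular viewpoint, and the MLA factors that we analyze are those of Hasegawa & Sato (2025).

**Fast Rates.** Rates of order $1/n$ with several logarithms are known from worst-case Rademacher complexity for scalar outputs (Srebro et al., 2010) and multiple outputs (Reeve & Kabán, 2020). Høgsgaard (2026) obtained the optimal single logarithm for voting classifiers with zero empirical margin loss, by an argument that also applies to other scalar classes. Our Lemma 1 is a version of that result for nonzero empirical loss and non-identically distributed samples. Its proof combines Maurey's empirical method with a change of measure like the one in Høgsgaard's proof. Our lower bounds adapt the coupon-collector constructions used for margin bounds (Grønlund et al., 2020).

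## 3 Preliminaries

There are $K\ge2$ classes, with sizes $n_1\ge\dots\ge n_K\ge1$ and imbalance factor $\rho=n_1/n_K$. The training samples $S_k\sim P_k^{n_k}$ are independent. A feature map has the form $f=W^1h:\mathcal X\to\mathbb R^d$, where $W^1$ is a matrix and $h\in\mathcal H$. Its mean on $S_k$ is $\mu(S_k)$.

The logits are $g_k(x)=w_k^\top f(x)$, where the $w_k$ form an ETF:

$$\|w_k\|=1,\qquad w_j^\top w_k=-\omega\quad(j\ne k),\qquad \omega=\frac1{K-1}.$$

Thus $\|\sum_kw_kw_k^\top\|_2=1+\omega\le2$, and two weight vectors form the angle $\psi=\arccos(-\omega)$. We say that NC holds if $f=m_kw_k$ on $S_k$ for every $k$, with $m_k>0$.

A post-hoc rule is a map $R:\mathbb R^d\to[K]$. Its balanced error is

$$\operatorname{Err}(R,f)=\frac1K\sum_kP_k\big(R(f(x))\ne k\big).$$

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only, and $\delta\in(0,1)$ throughout. We express rates through

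$$\lambda(t)=t\log(1+1/t),\qquad\lambda(0)=0.$$

This function is increasing, concave, and bounded by $1$. It satisfies $\lambda(t)\ge(\log2)\min\{t,1\}$ and $\lambda(st)\le s\lambda(t)$ for $s\ge1$. Also, $N\lambda(D/N)$ increases in both $N$ and $D$.

**Logit Adjustment.** The rule $\mathrm{MLA}_\gamma$ maximizes $n_k^{-\gamma}g_k$. The rule $\mathrm{ALA}_\eta$ maximizes $g_k-\eta_k$, where $\eta\in\mathbb R^K$ is arbitrary. For unequal feature norms, *normalized MLA* maximizes $g_k/b_k$, where $b_k=m_k\sqrt{n_k}$. Ties are broken in any fixed way.

## 4 Main Analysis

Section 4.1 states our assumption. Section 4.2 treats feature spread and pairwise boundaries, Section 4.3 treats the $K$-class error, and Section 4.4 compares adjustment methods. All proofs are in Appendix B.

### 4.1 Preliminaries: Rademacher Complexity

Let $\sigma_i$ be independent uniform signs. We assume the usual separability, so that suprema can be treated as countable.

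**Assumption 1.** For all $m\ge1$ and $x_1,\dots,x_m\in\mathcal X$,

$$\mathbb E_\sigma\sup_{h\in\mathcal H,\ \|v\|\le1}\frac1m\sum_{i=1}^m\sigma_iv^\top h(x_i)\le\frac C{\sqrt m}.$$

Taking $m=1$ gives $\|h(x)\|\le C$. Consider depth-$q$ ReLU feature maps in which the Frobenius norms of the layers before $W^1$ have product at most $M$. They satisfy the assumption with $C=(1.5\sqrt q+1)M\sup_x\|x\|$ (Golowich et al., 2018), the constant used by Hasegawa and Sato.

Their general hypothesis uses a constant $\mathcal C(\mathcal H_l,\mathcal X)$ for each singular direction of $W^1$, with mean $\bar{\mathcal C}$, together with a bound $\|h\|\le B$. We read these constants as independent of the distribution and the sample size. Appendix B.4 derives Assumption 1 from that hypothesis. It also shows that a bound for only one distribution and sample size cannot give a fast rate.

### 4.2 Sharp Feature Spread under NC

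Our first result controls several classes together. They share one feature map, so its complexity is paid for only once.

**Proposition 1.** *Fix a nonempty $G\subset[K]$ and let $N_G=\sum_{k\in G}n_k$. With probability at least $1-\delta$, the following holds for all $f=W^1h$, all matrices $A$ with $d$ columns, and all centers $\mu_k\in\mathbb R^d$. If*

$$\Delta_k(x)=A(f(x)-\mu_k),\qquad D=1+C^2\|AW^1\|_F^2+\sum_{k\in G}\|A\mu_k\|^2,$$

*then*

$$\sum_{k\in G}n_kP_k(\|\Delta_k\|\ge1)\lesssim\sum_{k\in G}\sum_{x\in S_k}\min\{1,\|\Delta_k(x)\|^2\}+N_G\lambda\Big(\frac D{N_G}\Big)+\log\frac2\delta .$$

For one class, this gives the angular bound. We assign the angle $\pi/2$ to a zero feature.

**Proposition 2.** *Fix $k$. With probability at least $1-\delta$, for all $f$ equal to $\mu(S_k)\ne0$ on $S_k$ and all $\theta\in(0,\pi/2]$,*

$$P_k\big(\angle(f(x),\mu(S_k))\ge\theta\big)\lesssim\lambda\Big(\frac{C^2\|W^1\|_F^2}{n_k\|\mu(S_k)\|^2\sin^2\theta}\Big)+\frac{\log(2/\delta)}{n_k}.\tag{1}$$

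*Conversely, let $d\ge2$, $C\ge12$, and $\theta\le\pi/4$. For every $n_k$, there is a problem satisfying Assumption 1 in which, with probability at least $1/2$, a collapsed feature map with $W^1=I_d$ and $\|\mu(S_k)\|=1$ attains the first term up to an absolute constant.*

The failure probability in Proposition 1 of Hasegawa & Sato (2025) exceeds

$$\zeta=\frac{2\pi r\|W^1\|_2(\bar{\mathcal C}+B)}{\theta\sqrt{n_k}\|\mu(S_k)\|}.$$

Under their general hypothesis, Eq. (1) reduces this to order $\zeta^2\log(1+\zeta^{-2})$; see Appendix B.4. For ReLU networks we have $C=\bar{\mathcal C}$, and the first term of Eq. (1) is at most $\lambda(\zeta^2/r)$.

We next consider the boundary between classes $k$ and $k'$. Hasegawa and Sato choose angles satisfying $b_k\theta=b_{k'}(\psi-\theta)$. Their two accuracy guarantees have the form $1-F(b_k\theta)$ and $1-F(b_{k'}(\psi-\theta))$ with $F'<0$, so this choice maximizes the *smaller* guarantee. It does not maximize the sum, as stated in their Proposition 2, unless $b_k=b_{k'}$: the derivative of the sum there is $(b_{k'}-b_k)F'(b_k\theta)$. We therefore use the max–min criterion. By Eq. (1), the quantity to maximize is

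$$\operatorname{mar}(\theta)=\min\{b_k\,s(\theta),\ b_{k'}\,s(\psi-\theta)\},\qquad s(\theta)=\sin\min\{\theta,\pi/2\}.$$

**Proposition 3.** *Let $K\ge3$. Let $\theta^\times\in(0,\psi)$ be the boundary angle of normalized MLA, defined by $\cos\theta^\times/b_k=\cos(\psi-\theta^\times)/b_{k'}$. Then*

$$\sup_{0<\theta<\psi}\operatorname{mar}(\theta)^2\le\frac K{K-1}\operatorname{mar}(\theta^\times)^2 .$$

Hence, for every pair and every imbalance, the larger of the two main terms in Eq. (1) is within a factor $K/(K-1)$ of its best possible value.

### 4.3 MLA Nearly Attains the Minimax Balanced Error

Optimizing a pairwise upper bound does not show that a classifier is optimal, so we now turn to the balanced error itself. Let $J$ be the number of intervals $[2^an_K,2^{a+1}n_K)$, $a=0,1,\dots$, that contain a class size. Then $J\le1+\log_2\rho$, and $J\le2$ when there are only two class sizes.

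**Proposition 4.** *With probability at least $1-\delta$, for all $f=W^1h$ and all $m_1,\dots,m_K\in(0,C\|W^1\|_2]$, normalized MLA satisfies*

$$\operatorname{Err}\lesssim V+\lambda(J\varepsilon)+\frac{\log(2/\delta)}{Kn_K},\qquad\varepsilon=\frac1K\sum_k\frac{C^2\|W^1\|_2^2}{n_km_k^2}.$$

*Here $V=\frac1K\sum_kV_k$ measures the departure from NC, with*

$$V_k=\frac1{n_k}\sum_{x\in S_k}\min\Big\{1,\ \sum_j\frac{n_k}{b_j^2}\big(w_j^\top(f(x)-m_kw_k)\big)^2\Big\}.$$

Under NC, the choice $m_k=\|\mu(S_k)\|$ is allowed and gives $V=0$. Treating the classes separately in our proof would give $\lambda(K\varepsilon)$, which is why Proposition 1 treats them jointly.

To compare rules, we normalize the feature norms.

**Definition 1 (Worst-case balanced error).** Fix $C$, the ETF, and the class sizes. An *admissible problem* consists of a class $\mathcal H$ satisfying Assumption 1, distributions $P_k$, and a training procedure. The procedure must almost surely return $f_S=W^1h$ with $\|W^1\|_2\le1$ and $f_S=w_k$ on each $S_k$. We define

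$$\operatorname{Risk}(R)=\sup_{\text{admissible problems}}\mathbb E_S\operatorname{Err}(R,f_S).$$

The rule may be nonlinear and may depend on $C$, the ETF, and the class sizes. These determine all the training features.

One such rule is *thresholded MLA*. Among the classes with $n_k\ge C^2$, it maximizes $n_k^{-1/2}\mathbf 1\{g_k>1/2\}$. If there is no such class, it predicts arbitrarily.

**Proposition 5.** *For all $C\ge12$, all $K\ge2$, and all class sizes,*

$$\inf_R\operatorname{Risk}(R)\asymp\frac1K\sum_{k=1}^K\frac{C^2}{n_k}\log\Big(1+\frac{n_k}{C^2}\Big),\tag{2}$$

*and thresholded MLA attains this order. Moreover, with $\varepsilon=\frac1K\sum_kC^2/n_k$,*

$$\operatorname{Risk}(\mathrm{MLA}_{1/2})\lesssim\lambda(J\varepsilon)\lesssim J\Big(1+\frac{\log\rho}{\log(1+n_K/C^2)}\Big)\inf_R\operatorname{Risk}(R).\tag{3}$$

Thus ordinary MLA is within a factor $O(\log^2(2\rho))$ of the minimax error when $n_K\ge C^2$, and within $O(J)$ when $n_K\ge\rho C^2$.

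### 4.4 Discussion: ALA and Other Exponents

Hasegawa and Sato leave a finite-sample analysis of ALA to future work. The next result shows that ALA cannot have a guarantee like Eq. (3), and neither can any other exponent.

**Proposition 6.**

*(a) For all $C\ge12$, all class sizes, and all $\eta$,*

$$\operatorname{Risk}(\mathrm{ALA}_\eta)\gtrsim\frac{C^2}{n_K}\log\Big(1+\frac{n_K}{KC^2}\Big).$$

*(b) For every integer $\rho\ge2$, there are $K$, $C$, and class sizes with imbalance factor $\rho$ such that*

$$\inf_\eta\operatorname{Risk}(\mathrm{ALA}_\eta)\gtrsim\rho\operatorname{Risk}(\mathrm{MLA}_{1/2}).$$

*(c) For every integer $\rho\ge2$ and every $\gamma\ge0$, there are such parameters with*

$$\operatorname{Risk}(\mathrm{MLA}_\gamma)\gtrsim\rho^{|2\gamma-1|}\operatorname{Risk}(\mathrm{MLA}_{1/2}).$$

The reason for the separation is that each of the $K-1$ competing logits can be large on a different part of the rarest class. An additive shift that suppresses these logits would also misclassify their own class means. Rescaling suppresses them while classifying every class mean correctly.

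## 5 Conclusion

We determined the worst-case feature spread and the minimax balanced error under NC up to absolute constants. MLA with exponent $1/2$ nearly attains the latter, whereas other exponents and additive adjustments can be polynomially worse.

This study is theoretical and has several limitations. The constants are not optimized. The lower bounds use linear feature maps of bounded spectral norm and concern rules chosen without validation data, so they do not predict the best exponent for a particular dataset or architecture. Finally, we do not decide whether the factor $J$ is necessary for ordinary MLA. For exponentially decaying class sizes, this factor cancels the advantage over ALA in our bounds, although thresholded MLA retains it.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $C$ | Constant in Assumption 1 |
| $\lambda(t)$ | $t\log(1+1/t)$ |
| $\omega,\ \psi$ | $1/(K-1)$ and $\arccos(-\omega)$ |
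| $b_k$ | $m_k\sqrt{n_k}$ |
| $\nu_a,\ G_a$ | $2^an_K$ and $\{k:\nu_a\le n_k<2\nu_a\}$ |
| $J$ | Number of nonempty groups $G_a$ |
| $\operatorname{err}_k$ | Error on class $k$ of the rule under discussion |

## B Proof

We first prove two lemmas, then the propositions, and finally the claims of Section 4.1. Besides symmetrization and elementary moment inequalities, we use two published results.

**Contraction** (Ledoux & Talagrand, 1991, Theorem 4.12). If $\chi$ is $L$-Lipschitz, $\chi(0)=0$, and $T\subset\mathbb R^m$ is bounded, then

$$\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_i\chi(t_i)\Big|\le2L\,\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|.$$

**Concentration** (Klein & Rio, 2005, Theorem 1.1). Let $Y=\sup_\varphi\sum_i\varphi_i(Z_i)$ be a countable supremum. Suppose the $Z_i$ are independent, each $\varphi_i(Z_i)$ is centered and lies in $[-1,1]$, and every sum has variance at most $\Sigma$. Then, for $t>0$,

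$$\Pr(Y\ge\mathbb EY+t)\le\exp\Big(-\frac{t^2}{2\Sigma+4\mathbb EY+3t}\Big).$$

### B.1 Two Lemmas

**Lemma 1.** *Let $D\ge1$. Let $\mathcal L$ be a class of $[0,1]$-valued functions such that $\mathbb E_\sigma\sup_\ell|\sum_{i\le m}\sigma_i\ell(z_i)|\le\sqrt{Dm}$ for every finite sequence $z_1,\dots,z_m$. Let $Z_1,\dots,Z_n$ be independent, and let $P$ be the average of their laws. With probability at least $1-\delta$, all $\ell\in\mathcal L$ satisfy*

$$P(\ell=1)\le\frac8n\sum_i\ell(Z_i)+p_0,\qquad p_0=123000\,\lambda(D/n)+\frac{120\log(4/\delta)}n .$$

*Proof.* We may assume $p_0\le1$, which forces $D<n$. Fix $p\in[p_0,1]$ and put $m=\lceil1024D\rceil$. Then $np\ge64D$, and hence

$$m\log(1/p)\le1025D\log(1+n/D)\le np/120.\tag{4}$$

First, we cover the conditional distributions $Q_E=P(\cdot\mid E)$ with $P(E)\ge p$. We use the pseudometric $\operatorname{dist}(Q,Q')=\sup_\ell|Q\ell-Q'\ell|$, where $Q\ell$ denotes an expectation.

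Let $\hat Q$ be the empirical measure of an $m$-tuple. Under $Q_E^m$, symmetrization gives $\mathbb E\operatorname{dist}(\hat Q,Q_E)\le2\sqrt{D/m}\le1/16$. The tuples with $\operatorname{dist}(\hat Q,Q_E)\le1/8$ therefore have $Q_E^m$-measure at least $1/2$. Since $P\ge pQ_E$, they have $P^m$-measure at least $p^m/2$. These sets of tuples are disjoint for distributions at distance greater than $1/4$. A maximal separated family thus gives a collection $\mathcal N$ of at most $2p^{-m}$ sets, each of mass at least $p$, such that every $Q_E$ is within $1/4$ of some $Q_{E'}$ with $E'\in\mathcal N$.

Next, fix $E'\in\mathcal N$, put $s=nP(E')\ge np$, and let

$$Y=\sup_\ell\Big(s\,Q_{E'}\ell-\sum_i\ell(Z_i)\mathbf 1\{Z_i\in E'\}\Big).$$

Each expression in the supremum is a centered sum with variance at most $s$. Symmetrization and the hypothesis, applied to the points that fall in $E'$, give

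$$\mathbb EY\le2\,\mathbb E\sqrt{D\,\#\{i:Z_i\in E'\}}\le2\sqrt{Ds}\le s/4.$$

Concentration with $t=s/4$ gives $\Pr(Y\ge s/2)\le e^{-s/60}$. By Eq. (4), outside an event of probability $2e^{-np/120}$, we have $Y<s/2$ for every $E'\in\mathcal N$.

Suppose this holds and $P(\ell=1)\ge p$. For $E=\{\ell=1\}$ we have $Q_E\ell=1$, so some $E'\in\mathcal N$ has $Q_{E'}\ell\ge3/4$. Consequently,

$$\sum_i\ell(Z_i)\ge3s/4-s/2\ge np/4.$$

Finally, apply this to every $p=2^jp_0\le1$ with $j\ge0$. The total failure probability is at most $2\sum_{j\ge0}(\delta/4)^{2^j}\le\delta$. If $P(\ell=1)\ge p_0$, choosing $p$ with $p\le P(\ell=1)<2p$ proves the claim. ∎

**Lemma 2.** *Let $C\ge12$. For each $k$, let $z_{k,1},\dots,z_{k,T_k}\in\mathbb R^d$ be a possibly empty list, and suppose that*

$$\Big\|\sum_{k,t}z_{k,t}z_{k,t}^\top\Big\|_2\le C^2/4.$$

*There is an admissible problem with $W^1=I_d$ in which, for each $k$, with probability at least $1/2$,*

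$$P_k\big(f_S(x)\in\{w_k+z_{k,t}:t\le T_k\}\big)\ge\lambda(T_k/n_k)/5.$$

*If $T_k=0$, then $f_S=w_k$ on the whole support of $P_k$.*

*Proof.* Let $\mathcal X$ be a Euclidean unit ball of sufficiently large dimension, and let $\mathcal H=\{x\mapsto Ux:\|U\|_2\le C\}$. Assumption 1 holds because $\mathbb E\|\sum_{i\le m}\sigma_ix_i\|\le\sqrt m$.

Take orthonormal vectors $e_k,e_{k,i}$. Let $P_k$ be uniform on the points $(e_k+e_{k,i})/\sqrt2$, $i\le M_k$, where $M_k=1$ if $T_k=0$ and is chosen below otherwise. The procedure sets $Ue_k=\sqrt2w_k$. If at least $T_k$ points of class $k$ are absent from $S_k$, it takes the first $T_k$ of them, with indices $i_1,\dots,i_{T_k}$, and sets $Ue_{k,i_t}=\sqrt2z_{k,t}$. All other columns of $U$ are zero. Then $f_S=w_k$ on $S_k$, and $\|UU^\top\|_2\le2(2+C^2/4)\le C^2$.

Fix a class with $T_k\ge1$ and drop the index $k$. Put $u=\log(1+n/T)$ and $M=\lceil4n/u\rceil$. Since $n/u\ge T\ge1$, we have $4\le M\le5n/u$. The number $X$ of unseen points satisfies

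$$\mathbb EX=M(1-1/M)^n\ge Me^{-2n/M}\ge\frac{4n}ue^{-u/2}=4T\,\frac{\sinh(u/2)}{u/2}\ge4T.$$

The indicators of being unseen are negatively correlated, so $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\Pr(X<T)\le16/(9\mathbb EX)<1/2$. When $X\ge T$, the selected points have mass $T/M\ge\lambda(T/n)/5$. ∎

### B.2 Feature Spread and Pairwise Boundaries

*Proof of Proposition 1.* Put $n=N_G$. Let $Z_1,\dots,Z_n$ be the labeled training points $(x,k)$ with $k\in G$, and let $P$ be the average of their laws.

We start with scalar functions $u(x,k)=v^\top h(x)-o_k$, where $o\in\mathbb R^G$. Define $D_u=1+C^2\|v\|^2+\|o\|^2$. For an integer $L\ge1$, Assumption 1 and the Cauchy–Schwarz inequality give

$$\mathbb E\sup_{D_u\le L+1}\Big|\sum_{i\le m}\sigma_iu(x_i,k_i)\Big|\le\sqrt{Lm}+\sqrt L\,\mathbb E\Big\|\sum_{i\le m}\sigma_ie_{k_i}\Big\|\le2\sqrt{Lm}.$$

The function $\chi(t)=\min\{1,2t^2\}$ is $2\sqrt2$-Lipschitz. By contraction, the functions $\chi\circ u$ with $D_u\le L+1$ satisfy the hypothesis of Lemma 1 with constant $128L$.

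Apply that lemma for every $L\le n$ with failure probability $2^{-L}\delta$, and note that $L\log2\le n\lambda(L/n)$. Choosing $L=\lfloor D_u\rfloor$, we obtain, with probability at least $1-\delta$,

$$nP(\chi(u)=1)\lesssim\sum_i\chi(u(Z_i))+n\lambda(D_u/n)+\log(2/\delta)\tag{5}$$

for all $u$ with $D_u\le n$. For $D_u>n$, Eq. (5) is trivial.

Now let $\xi$ be a vector of independent uniform signs, and put $u_\xi(x,k)=\xi^\top\Delta_k(x)$. Eq. (5) holds for every $\xi$, and

$$\mathbb E_\xi D_{u_\xi}=D,\qquad\mathbb E_\xi\chi(u_\xi)\le2\min\{1,\|\Delta_k\|^2\}.$$

We have $\mathbb E_\xi u_\xi^2=\|\Delta_k\|^2$ and $\mathbb E_\xi u_\xi^4\le3\|\Delta_k\|^4$. The Paley–Zygmund inequality therefore gives $\Pr_\xi(\chi(u_\xi)=1)\ge1/12$ wherever $\|\Delta_k\|\ge1$. Averaging Eq. (5) over $\xi$ and using the concavity of $\lambda$ completes the proof. ∎

*Proof of Proposition 2.* Write $\mu=\mu(S_k)$ and $t=\|\mu\|\sin\theta$. A vector at angle at least $\theta$ from $\mu$ is at distance at least $t$ from $\mu$. Apply Proposition 1 with $G=\{k\}$, center $\mu$, and $A=I_d/t$. The empirical term vanishes. Since $t\le\|\mu\|\le C\|W^1\|_F$, we have $D\le3C^2\|W^1\|_F^2/t^2$. This proves Eq. (1).

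For the converse, let $T=\lfloor C^2/(4\tan^2\theta)\rfloor\ge C^2/(16\sin^2\theta)$. In Lemma 2, give class $k$ exactly $T$ copies of $(\tan\theta)e$ for each $e$ in an orthonormal basis of $w_k^\perp$, and leave the other lists empty. Every displaced feature forms the angle $\theta$ with $w_k$. With probability at least $1/2$, these features have mass at least

$$\frac15\lambda\Big(\frac{(d-1)T}{n_k}\Big)\gtrsim\lambda\Big(\frac{C^2d}{n_k\sin^2\theta}\Big).\qquad∎$$

*Proof of Proposition 3.* By symmetry, assume $\tau=b_k/b_{k'}\le1$. Define

$$\alpha=\frac{\tau\sin\psi}{1+\omega\tau},\qquad\beta=\frac{\tau-\omega}{\sin\psi}\le1,\qquad\text{so that}\quad\alpha-\beta=\frac{\omega(1-\tau^2)}{(1+\omega\tau)\sin\psi}\ge0.$$

Expanding $\cos(\psi-\theta^\times)$ gives $\cot\theta^\times=\alpha$. Hence $\theta^\times$ is acute, and its defining equation shows that $\psi-\theta^\times$ is acute too. Expanding $\sin(\psi-\theta)$ shows that $b_{k'}\sin(\psi-\theta)-b_k\sin\theta$ has the sign of $\cot\theta-\beta$. Therefore $\operatorname{mar}(\theta^\times)^2=b_k^2/(1+\alpha^2)$.

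We claim that $\operatorname{mar}(\theta)^2\le b_k^2/(1+\beta_+^2)$ for all $\theta$, where $\beta_+=\max\{\beta,0\}$. This is immediate if $\beta\le0$. Otherwise, let $\theta^*=\operatorname{arccot}\beta\in[\pi/4,\pi/2)$. The angle $\psi-\theta^*$ is acute because $\psi\le2\pi/3$. The two entries of the minimum agree at $\theta^*$, and they are monotone in opposite directions. Thus $\theta^*$ is a maximizer, which proves the claim.

Finally,

$$\alpha^2-\beta_+^2\le2\alpha(\alpha-\beta)\le2\omega\tau(1-\tau^2)\le\omega,$$

so $(1+\alpha^2)/(1+\beta_+^2)\le1+\omega=K/(K-1)$. ∎

### B.3 Balanced Error

*Proof of Proposition 4.* Suppose that a point of class $k$ satisfies

$$|w_j^\top(f(x)-m_kw_k)|<\frac{b_j}{2\sqrt{n_k}}\quad\text{for every }j.\tag{6}$$

Then $g_k/b_k>1/(2\sqrt{n_k})$. For $j\ne k$, we have $g_j/b_j<1/(2\sqrt{n_k})$ because $w_j^\top w_k<0$. The point is therefore classified correctly.

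Let $\nu_a=2^an_K$, $G_a=\{k:\nu_a\le n_k<2\nu_a\}$, and $K_a=|G_a|$. Let $A_a$ have rows $\sqrt{8\nu_a}\,w_j^\top/b_j$ for $j\in[K]$. A misclassified point of class $k\in G_a$ violates Eq. (6), so $\|A_a(f(x)-m_kw_k)\|\ge1$.

Apply Proposition 1 to each nonempty $G_a$, with matrix $A_a$, centers $m_kw_k$, and failure probability $2^{-a-1}\delta$. Put $\Gamma=C\|W^1\|_2$. Since $m_k\le\Gamma$ and $\|\sum_kw_kw_k^\top\|_2\le2$,

$$D\le1+3\Gamma^2\|A_a\|_F^2=1+24\nu_aK\varepsilon\le25\nu_aK\varepsilon.$$

The last step uses $K\varepsilon\ge1/n_K$. We also have $N_{G_a}\le2\nu_aK_a$. Dividing the conclusion of Proposition 1 by $\nu_a$ gives

$$\sum_{k\in G_a}\operatorname{err}_k\lesssim\sum_{k\in G_a}V_k+K_a\lambda\Big(\frac{K\varepsilon}{K_a}\Big)+\frac{\log(2^{a+2}/\delta)}{2^an_K}.$$

Sum over the $J$ nonempty groups and divide by $K$. Jensen's inequality gives $\sum_a(K_a/K)\lambda(K\varepsilon/K_a)\le\lambda(J\varepsilon)$. The last terms contribute $O(\log(2/\delta)/(Kn_K))$. ∎

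*Proof of Proposition 5.* Write $\Lambda=\frac1K\sum_k\lambda(C^2/n_k)\le1$ for the right-hand side of Eq. (2).

*Lower bound.* Fix $R$ and let $k_0=R(0)$. If $R(w_j)=k_0$ for every $j\ne k_0$, Lemma 2 with empty lists gives $\operatorname{Risk}(R)\ge1/2$.

Otherwise, choose $j\ne k_0$ with $R(w_j)\ne k_0$. Set $z_{k_0}=w_j-w_{k_0}$, and set $z_k=-w_k$ for $k\ne k_0$. Then $R(w_k+z_k)\ne k$ for every $k$, and $\|\sum_kz_kz_k^\top\|_2\le6$. Apply Lemma 2 with $T=\lfloor C^2/24\rfloor\ge C^2/48$ copies of each $z_k$. This gives

$$\operatorname{Risk}(R)\ge\frac1{10K}\sum_k\lambda(T/n_k)\ge\frac\Lambda{480}.$$

*Thresholded MLA.* A class with $n_k<C^2$ has $\operatorname{err}_k\le1\le\lambda(C^2/n_k)/\log2$. Remove these classes from the groups $G_a$ to obtain $G'_a$, and let $I_a=G'_0\cup\dots\cup G'_a$.

An error on class $k\in G'_a$ requires either $g_k\le1/2$ or $g_j>1/2$ for some $j\in I_a\setminus\{k\}$. In both cases $\|A(f(x)-w_k)\|\ge1$, where $A$ has rows $2w_j^\top$ for $j\in I_a$. In Proposition 1 for a nonempty $G'_a$, we have $D\le13C^2|I_a|$ and $N_{G'_a}\le2\nu_a|I_a|$. Integrating the tail bound gives

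$$\sum_{k\in G'_a}\mathbb E\operatorname{err}_k\lesssim|I_a|\lambda(C^2/\nu_a)+1/\nu_a\lesssim|I_a|\lambda(C^2/\nu_a).$$

Now sum over $a$. A retained class $j$, with $t=C^2/n_j\le1$, contributes to the right-hand sides at most

$$\sum_{i\ge0}\lambda(2^{1-i}t)\le2\sum_{i\ge0}2^{-i}(1+i)\lambda(t)=8\lambda(t).$$

Here we used $\log(1+2^i/t)\le(1+i)\log(1+1/t)$. The risk is therefore $O(\Lambda)$, which proves Eq. (2).

*Ordinary MLA.* Integrate Proposition 4 with $m_k=1$ and $V=0$. Since $\varepsilon\ge1/(Kn_K)$, the confidence term is absorbed into $\lambda(J\varepsilon)$. This proves the first inequality in Eq. (3). Since $1/\varepsilon\le\rho n_K/C^2$, we have

$$\lambda(J\varepsilon)\le J\varepsilon\big(\log\rho+\log(1+n_K/C^2)\big).$$

Together with $\Lambda\ge\varepsilon\log(1+n_K/C^2)$, this proves the second. ∎

*Proof of Proposition 6.* We begin with a consequence of Lemma 2. Suppose $0<\beta\le C/4$ and, for some class $k$, we have $R(w_k+\beta w_j)\ne k$ for every $j\ne k$. Give class $k$ exactly $T=\lfloor C^2/(8\beta^2)\rfloor$ copies of each $\beta w_j$ with $j\ne k$. The norm condition holds because $2T\beta^2\le C^2/4$. Hence

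$$\operatorname{Risk}(R)\ge\frac1{10K}\lambda\Big(\frac{(K-1)T}{n_k}\Big)\gtrsim\frac1K\lambda\Big(\frac{KC^2}{\beta^2n_k}\Big).\tag{7}$$

(a) If $\mathrm{ALA}_\eta$ misclassifies some $w_j$, its risk is at least $1/K$, which suffices because $\lambda\le1$. Otherwise, $\eta_j-\eta_K\le1+\omega$ for every $j\ne K$. At the feature $w_K+3w_j$ we have $g_j-g_K=2(1+\omega)$, so class $K$ is not predicted. Apply Eq. (7) with $k=K$ and $\beta=3$.

(b) Take $C\ge12$, $K\ge\rho$, and class sizes $(\rho n,\dots,\rho n,n)$. Then $J=2$ and $\varepsilon\le2C^2/(\rho n)$. For fixed $c>0$, we have $\lambda(c/n)\sim c\log n/n$ as $n\to\infty$. For sufficiently large $n$, Eq. (3) therefore gives

$$\operatorname{Risk}(\mathrm{MLA}_{1/2})\lesssim\frac{C^2\log n}{\rho n},\tag{8}$$

whereas part (a) gives a lower bound of order $C^2\log n/n$ for every $\eta$.

(c) Take $C=12\rho^\gamma$ and $K\ge\rho+\rho^\gamma$. Suppose that all classes $j\ne k$ have the same size, and put $q=(n_j/n_k)^\gamma$. Then $\omega\le q\le\rho^\gamma$. At the feature $w_k+3qw_j$,

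$$n_j^{-\gamma}g_j=n_j^{-\gamma}(3q-\omega)\ge2n_k^{-\gamma}>n_k^{-\gamma}g_k.$$

Thus Eq. (7) applies to $\mathrm{MLA}_\gamma$ with $\beta=3q$.

If $\gamma\le1/2$, use the class sizes of part (b) and $k=K$. For large $n$, Eq. (7) gives a lower bound of order $C^2\log n/(\rho^{2\gamma}n)$. Comparing with Eq. (8) proves the claim.

If $\gamma>1/2$, use the sizes $(\rho n,n,\dots,n)$ and $k=1$. For large $n$, Eq. (7) gives a lower bound of order $\rho^{2\gamma-1}C^2\log n/n$. Eq. (3) bounds the risk of $\mathrm{MLA}_{1/2}$ by $O(C^2\log n/n)$, which proves the claim. ∎

### B.4 Relation to the Earlier Assumption

**Expected and empirical complexities.** A bound on the expected Rademacher complexity for all distributions implies the same bound for every fixed sequence, up to a factor $e/(e-1)$. To see this, draw $m$ indices uniformly from a given sequence of length $m$. By Jensen's inequality, deleting repeated draws cannot increase the expected supremum. Each index is drawn with the same probability, which is at least $1-1/e$, so a second application of Jensen's inequality gives the claim.

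**Singular directions.** Write the singular value decomposition as $W^1=\sum_{l\le r}s_lu_lv_l^\top$. Suppose that the class of functions $v_l^\top h$ has empirical Rademacher complexity at most $\mathcal C_l/\sqrt m$ on every sequence, and that $\|h\|\le B$.

Let $Y_l=\sup|\sum_i\sigma_iv_l^\top h(x_i)|$. Comparing with one fixed function in the class gives $\mathbb EY_l\le(2\mathcal C_l+B)\sqrt m$. The Efron–Stein inequality gives $\operatorname{Var}Y_l\le B^2m$. Thus $\mathbb EY_l^2\le c_l^2m$, where $c_l=2(\mathcal C_l+B)$.

Now write $f=\tilde W\tilde h$, where $\tilde h_l=v_l^\top h/\sqrt{c_l}$ and $\tilde W$ has columns $s_l\sqrt{c_l}\,u_l$. Since $\mathbb E(\sum_lY_l^2/c_l)^{1/2}\le(m\sum_lc_l)^{1/2}$, the maps $\tilde h$ satisfy Assumption 1 with $C^2=\sum_lc_l$. Moreover,

$$C\|\tilde W\|_F\le\|W^1\|_2\sum_lc_l=2r\|W^1\|_2(\bar{\mathcal C}+B).$$

Because $\sin\theta\ge2\theta/\pi$, the first term of Eq. (1) is at most $\lambda(\zeta^2)$.

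**A single distribution is insufficient.** Let $P_k$ be uniform on $[0,1]$. Let $f=h=(1,\mathbf 1_E)$, where $E$ ranges over the measurable subsets of $[0,n_k^{-1/2}]$. The expected Rademacher complexity under $P_k$ at sample size $n_k$ is at most $2/\sqrt{n_k}$. Removing the sample points from this interval gives a collapsed map whose test angle equals $\pi/4$ with probability $n_k^{-1/2}$.
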